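\documentclass[11pt]{amsart}
\usepackage{amsthm,amsmath,amssymb,tikz}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bi}{\leftrightarrow}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ftr}{f_{\mathrm{tr}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\numberwithin{figure}{section}

\title[Universality of Gaussian vanishing ideals]{Universality of Vanishing
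Ideals and the Limits of Nested Determinants in Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Covariance matrix, graphical model, hidden variable, nested
determinant, universality, vanishing ideal}

\begin{document}

\begin{abstract}
A Gaussian graphical model imposes polynomial constraints on the covariance
matrix of the observed variables. The familiar constraints are determinants:
conditional independences and tetrads are minors, while the Verma constraint
and the pentad are determinants of matrices of minors. Drton, Robeva and Weihs
conjectured that recursively nested determinants generate the vanishing ideal
of every mixed graph model. We disprove the conjecture, and we determine which
ideals do occur, up to a simple substitution. Given any list of integer
polynomials, we construct a directed acyclic graph with hidden variables whose
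vanishing ideal is exactly the ideal of homogeneous relations among these
polynomials, with the variables replaced by forms in disjoint sets of
covariances. No saturation or radical is taken, so minimal generators and all
higher syzygies are preserved. For mixed graphs without hidden vertices the
same holds after inverting one minor. It follows that, for every $r$, some
directed acyclic graph requires a generator that is not a combination of $r$
nested determinants of any depth. We also give a counterexample to the
conjecture on six vertices, and we refute Sullivant's conjecture that Gaussian
Bayesian networks are normal and Cohen--Macaulay.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec:introduction}

Consider random variables $X_v$, indexed by the vertices $v\in V$ of a directed
acyclic graph (DAG) $G$, that solve the equations
\begin{equation}\label{eq:sem}
  X_v\;=\;\sum_{u\to v}\lambda_{uv}X_u+\epsilon_v,\qquad v\in V,
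\end{equation}
with independent Gaussian errors $\epsilon_v$. Confounding can be brought into
this model in two ways. One may observe only the variables in a subset
$O\subseteq V$, or one may pass to a mixed graph, in which an edge $u\bi v$
permits correlation between $\epsilon_u$ and $\epsilon_v$. In either case the
covariance matrix $\Sigma=(\sigma_{uv})$ satisfies polynomial equations. These
form the vanishing ideal $\cI(G)$, and those that involve only observed
covariances form the ideal $\cI(G,O)$. The equations serve to test a model and
to tell two models apart, and describing them in terms of the graph is one of
the basic problems of the subject \cite{Drt18,Sul08}.

Progress on this problem has come from ever more general kinds of determinants.
Conditional independences are almost principal minors of $\Sigma$. Trek
separation \cite{STD10} decides the vanishing of arbitrary minors. Drton, Robeva
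and Weihs \cite{DRW20} discovered that the best known constraints that are not
minors, namely the Verma constraint and the pentad of factor analysis
\cite{DSS07}, are determinants whose entries are minors. They found the same
structure for all acyclic mixed graphs on four vertices, building on the list in
\cite{vOM17}, and they conjectured that $\cI(G)$ is always generated by
recursively nested determinants \cite[Conjecture 7.5]{DRW20}.

Later work has developed the determinantal approach further. Equations for
half-trek identifiable graphs were given by Yao and Evans \cite{YE19} and by van
Ommen and Drton \cite{vOD22}. The latter introduced a special class of nested
determinants, called graphical constraints, on which an equivalence test for
bow-free graphs is based \cite{vO24}. They also report two classes of graphs on
five vertices whose ideal is not generated by a graphical constraint, although
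in both cases a graphical constraint is correct up to factors that are principal
minors. Trek separation in subgraphs is used in \cite{SD25}. None of these
results decides the conjecture, which the following graph refutes.

\begin{figure}[t]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,thick,fill=gray!20,
    inner sep=1mm},every path/.style={thick},scale=0.9]
  \node (1) at (180:2.2) {1};
  \node (2) at (240:2.2) {2};
  \node (3) at (60:2.2) {3};
  \node (4) at (0:2.2) {4};
  \node (5) at (300:2.2) {5};
  \node (6) at (120:2.2) {6};
  \foreach \a/\b in {1/2,3/4,5/6} \draw[blue,-latex] (\a) -- (\b);
  \foreach \a/\b in {1/3,1/5,1/6,2/5,3/5,3/6,4/5}
     \draw[red,latex-latex] (\a) -- (\b);
  \draw[red,latex-latex] (1) to[bend right=35] (2);
  \draw[red,latex-latex] (3) to[bend left=35] (4);
  \draw[red,latex-latex] (5) to[bend left=14] (6);
\end{tikzpicture}
\caption{A mixed graph whose vanishing ideal is not generated by nested
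determinants.}\label{fig:six}
\end{figure}

\begin{example}\label{ex:six}
The graph in Figure~\ref{fig:six} has the directed edges $1\to2$, $3\to4$ and
$5\to6$. It has a bidirected edge for every pair of vertices other than $14$,
$23$, $24$, $26$ and $46$. Its model satisfies the tetrad constraint
$|\Sigma_{12,34}|=0$. In addition, it forces two nonzero minors to agree:
\begin{equation}\label{eq:ftr}
  \ftr\;=\;|\Sigma_{124,356}|-|\Sigma_{123,456}|\;=\;0 .
\end{equation}
Up to renaming variables and changing signs, $\ftr$ is the trace of a product of
three generic $2\times2$ matrices. This cubic has too few singular points to be
a determinant, and adding other constraints to it does not help
(Theorem~\ref{thm:six}).
\end{example}

One might hope to repair the conjecture by admitting differences of two
determinants, or some other new type of constraint. Our main result shows that
the constraints of Gaussian graphical models are as varied as the equations of
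arbitrary parametrized varieties. Let $f_1,\dots,f_m$ be any polynomials with
integer coefficients. Theorem~\ref{thm:main} provides a DAG $G$ of polynomial
size and a set $O$ of observed vertices with
\begin{equation}\label{eq:intro-main}
  \cI(G,O)\;=\;\big\langle\, F(g_1,\dots,g_m)\;:\;F\text{ homogeneous},\
  F(f_1,\dots,f_m)=0\,\big\rangle .
\end{equation}
Here $g_1,\dots,g_m$ are signed sums of products of covariances, in which no
covariance is used twice. Every graphical model is itself parametrized by
integer polynomials, so no larger class of ideals can be reached in this way.

The closest precedent that we know is the theorem of De Loera and Onn
\cite{DLO06} that Markov bases of three-way tables are arbitrarily complicated.
That theorem concerns toric ideals and embeds prescribed vectors in their
generators. Universality theorems in geometry, such as those in \cite{Vak06},
typically describe a variety locally. In contrast, \eqref{eq:intro-main} is an
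equality of ideals in the polynomial ring. This precision is needed here,
because the conjecture becomes true for trivial reasons as soon as one variance
is inverted (Remark~\ref{rem:trivial}).

Section~\ref{sec:background} fixes notation. In Section~\ref{sec:obstruction} we
derive an obstruction that applies to nested determinants of every depth, and we
treat Example~\ref{ex:six}. Section~\ref{sec:paths} contains the main
construction, which encodes arbitrary polynomials by sums over directed paths.
The universality theorems for hidden variable models and for mixed graphs follow
in Section~\ref{sec:universality}. Section~\ref{sec:consequences} draws
consequences for nested determinants, for a conjecture of Sullivant
\cite{Sul08}, and for identifiable parametrizations. Open problems are collected
in Section~\ref{sec:discussion}, and one combinatorial lemma is proved in
Appendix~\ref{app:mixer}.

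\section{Background}
\label{sec:background}

\subsection{Models and their ideals}

All graphs in this paper are acyclic. For a mixed graph $G$ with vertex set $V$,
let $\Lambda=(\lambda_{uv})$ range over the matrices supported on the directed
edges, and $\Omega=(\omega_{uv})$ over the symmetric matrices supported on the
diagonal and the bidirected edges. Put
\[
  \phi_G(\Lambda,\Omega)\;=\;(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1}.
\]
The model $\cM(G)$ consists of the values of $\phi_G$ for real $\Lambda$ and
positive definite $\Omega$. Its vanishing ideal is
$\cI(G)\subset\RR[\Sigma]$, and $\cI(G,O)=\cI(G)\cap\RR[\Sigma_{O,O}]$. Both are
homogeneous prime ideals. Since the admissible real parameters are Zariski
dense, these ideals do not change if we allow all complex parameters with the
given supports. We refer to the resulting set of matrices as the \emph{complex
image} of $\phi_G$.

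The \emph{path polynomial} $p_{uw}=[(I-\Lambda)^{-1}]_{uw}$ is the sum, over all
directed paths from $u$ to $w$, of the product of the edge weights along the
path. In particular, $p_{uu}=1$. For a DAG we obtain the trek rule
\begin{equation}\label{eq:trek}
  \sigma_{vw}\;=\;\sum_{u\in V}\omega_{uu}\,p_{uv}\,p_{uw}.
\end{equation}

For $F\in\RR[\Sigma]$, let $F|_O$ be the result of setting every variable
outside $\Sigma_{O,O}$ to zero. The next lemma reflects a well-known grading;
compare \cite[Section 6]{Sul08} and \cite[Section 2]{vOD22}.

\begin{lemma}\label{lem:restrict}
If polynomials $F_\nu$ generate $\cI(G)$, then their restrictions $F_\nu|_O$
generate $\cI(G,O)$.
\end{lemma}

\begin{proof}
For an invertible diagonal matrix $D$ we have
$D\phi_G(\Lambda,\Omega)D=\phi_G(D^{-1}\Lambda D,D\Omega D)$. Take $D_{vv}=1$
for $v\in O$ and let the other diagonal entries tend to zero. This shows that
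$F|_O\in\cI(G,O)$ whenever $F\in\cI(G)$. Restriction is a ring homomorphism that
fixes each element of $\cI(G,O)$, and the claim follows.
\end{proof}

\subsection{Nested determinants}

The widest notion of nesting considered in \cite[Section 7]{DRW20} is the
following. A negative result for it applies to all narrower notions.

\begin{definition}\label{def:nested}
A \emph{recursively nested determinant} of depth $0$ is a determinant
$|\Sigma_{A,B}|$, where $A$ and $B$ are nonempty lists of vertices of the same
length. Repetitions are allowed, so the zero polynomial is included. One of
depth $k\ge1$ is the determinant of a square matrix whose entries are
recursively nested determinants of depth less than $k$.
\end{definition}

Nonzero constants are not admitted as entries. If they were, every polynomial
would qualify by Valiant's theorem \cite{Val79}. A \emph{graphical constraint}
\cite{vOD22} is a determinant of a more special form. Each row and each column
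is labelled by a vertex, and an entry whose row has label $v$ and whose column
has label $w$ is either $\sigma_{vw}$ or $0$.

\subsection{Parametrized cones and read-once forms}

Let $f=(f_1,\dots,f_m)$ be a list of rational functions in $x=(x_1,\dots,x_n)$
with rational coefficients, and let $\tau$ be a new variable. Define
\[
  J(f)=\{F\in\RR[y_1,\dots,y_m]:F(\tau f_1,\dots,\tau f_m)=0\},\qquad
  Y(f)=\overline{\{\tau f(x)\}}\subseteq\CC^m .
\]
Thus $J(f)$ is generated by the homogeneous relations among the $f_a$, and it is
the ideal of the irreducible cone $Y(f)$. If the $f_a$ are integer polynomials,
the \emph{size} of $f$ is the sum of $m$, $n$, the largest degree, and the
absolute values of all coefficients.

\begin{definition}
Polynomials $g_1,\dots,g_m$ are \emph{read-once forms of degree $d$} if each is
a nonempty sum of squarefree monomials of degree $d$ with coefficients $\pm1$,
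and no variable occurs more than once in the entire list.
\end{definition}

Let $\pi_1,\dots,\pi_k\in\RR[z]$ be the monomials that occur in such a list.
Every $H\in\RR[z]$ has a unique expansion
\begin{equation}\label{eq:expansion}
  H\;=\;\sum_\nu z^\nu\,H_\nu(\pi_1,\dots,\pi_k),
\end{equation}
where $z^\nu$ runs over the monomials that are divisible by none of the $\pi_i$.
Moreover, the $g_a$ are linearly independent linear forms in the $\pi_i$. Hence
they are algebraically independent, and $\RR[z]$ is a free module over
$\RR[g_1,\dots,g_m]$ with a homogeneous basis that contains $1$.

\section{An obstruction to nesting}
\label{sec:obstruction}

We use only one property of nested determinants.

\begin{definition}
A \emph{proper determinant} is the determinant of a square matrix of polynomials
whose value at the origin has corank at least two.
\end{definition}

Recursively nested determinants have no constant term. After discarding outer
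layers of size $1\times1$, each of them is therefore either a single covariance
or a proper determinant.

For $F\in\CC[z_1,\dots,z_N]$, let $\Crit(F)\subseteq\CC^N$ be the common zero
set of the partial derivatives of $F$. The first half of the next proof is an
argument of von zur Gathen \cite{vzG87}; see also \cite{ABV17}.

\begin{lemma}\label{lem:crit}
Give the variables $z_1,\dots,z_N$ positive integer weights $w_1,\dots,w_N$. Let
$F\ne0$ be a sum of $r$ proper determinants, and let $F_0$ be the sum of the
terms of $F$ of lowest weight. Then $\Crit(F_0)$ has codimension at most $4r$.
\end{lemma}

\begin{proof}
Write $F=\sum_j\det A_j(z)$. The square matrices of a given size with corank at
least two form an irreducible variety of codimension $4$. Hence every component
of the set of points $z$ at which all $A_j(z)$ have corank at least two has
codimension at most $4r$. Choose a component $Z$ through the origin. All
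cofactors of all $A_j$ vanish on $Z$, so $Z\subseteq\Crit(F)$.

Put $t\cdot z=(t^{w_1}z_1,\dots,t^{w_N}z_N)$ and let $w$ be the weight of $F_0$.
Then $\tilde F(t,z)=t^{-w}F(t\cdot z)$ is a polynomial with
$\tilde F(0,z)=F_0(z)$. Its partial derivatives in $z$ vanish on the closure of
$\{(t,z):t\ne0,\ t\cdot z\in Z\}$. This closure is irreducible of dimension
$\dim Z+1$ and contains $(0,0)$. Its intersection with the hyperplane $t=0$ thus
has dimension $\dim Z$, and it lies in $\{0\}\times\Crit(F_0)$.
\end{proof}

\begin{theorem}\label{thm:six}
Let $G$ be the mixed graph of Example~\ref{ex:six}.
\begin{enumerate}
\item[(i)] The ideal $\cI(G)$ is not generated by recursively nested
  determinants.
\item[(ii)] The graphical constraints in $\cI(G)$ do not even generate the
  localization of $\cI(G)$ at the identity matrix.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $A=\Sigma_{12,34}$, $B=\Sigma_{34,56}$, $C=\Sigma_{56,12}$ and
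$E=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Expanding the two
minors in~\eqref{eq:ftr} gives
\begin{align*}
  \ftr=\tr(AEBECE)
  ={}&\sigma_{13}(\sigma_{25}\sigma_{46}-\sigma_{26}\sigma_{45})
    -\sigma_{14}(\sigma_{25}\sigma_{36}-\sigma_{26}\sigma_{35})\\
   &-\sigma_{23}(\sigma_{15}\sigma_{46}-\sigma_{16}\sigma_{45})
    +\sigma_{24}(\sigma_{15}\sigma_{36}-\sigma_{16}\sigma_{35}).
\end{align*}
The matrix $(I-\Lambda)^{-T}$ is block diagonal with three $2\times2$ blocks $L$
of determinant one, and each satisfies $L^TEL=E$. Hence
$\ftr(\phi_G(\Lambda,\Omega))=\ftr(\Omega)$. This is zero because
$\omega_{14}=\omega_{23}=\omega_{24}=\omega_{26}=\omega_{46}=0$. So
$\ftr\in\cI(G)$.

We claim that every $F\in\cI(G)$ has the form
\begin{equation}\label{eq:normal-form}
  F\;=\;u\,\ftr+F',
\end{equation}
where the polynomial $u$ does not involve $A$ and all terms of $F'$ have degree
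at least two in $A$. Rescaling $\omega_{13}$ rescales $A$ and fixes all other
entries of $\Sigma$. So the homogeneous components of $F$ with respect to $A$
lie in $\cI(G)$. Fix generic values for the entries of $\Sigma$ outside $A$,
choose $\lambda_{56}$ generically, and put $e=(-\lambda_{56},1)^T$. Determine
$\lambda_{12}$ and $\lambda_{34}$ by
\[
  (-\lambda_{12},1)\,C^Te=0,\qquad(-\lambda_{34},1)\,Be=0,
\]
and set $A=C^Tee^TB^T$. Then $(I-\Lambda)^T\Sigma(I-\Lambda)$ has the five
required zeros, so $\Sigma$ is in the complex image of $\phi_G$. As
$\lambda_{56}$ varies, these matrices $A$ span a space of dimension three.
Therefore the component of $F$ of degree zero in $A$ vanishes, and the component
of degree one is $u\,\ftr$ for a rational function $u$ of the other variables.
The four quadrics in the displayed formula for $\ftr$ have no common factor, so
$u$ is a polynomial. This proves the claim.

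Next, $\Crit(\ftr)$ has codimension at least $6$. In the coordinates $A'=AE$,
$B'=BE$, $C'=CE$ on $\CC^{12}$, it is defined by $A'B'=B'C'=C'A'=0$. If one of
the three matrices is invertible, then the other two vanish, which gives
dimension $4$. If one is zero and the other two are singular, the dimension is
at most $6$. If all three have rank one, then the kernel of each is the image of
the next. The triple is then given by three lines and three scalars, which gives
dimension $6$.

(i) Express $\ftr$ in terms of a given generating set and compare the parts of
degree one in $A$. We see that some generator $F$ has $u(0)\ne0$
in~\eqref{eq:normal-form}. Give weight $3$ to the entries of $A$ and weight $1$
to all other variables. Then $\ftr$ has weight $5$ and the terms of $F'$ have
weight at least $6$, so $F_0=u(0)\ftr$. By Lemma~\ref{lem:crit}, $F$ is not a
proper determinant. It is not a single covariance either.

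(ii) Suppose the assertion is false. The same comparison yields a graphical
constraint $F\in\cI(G)$ with $u(I)\ne0$. Let $\bar F$ be obtained from $F$ by
setting all variances to $1$. As before, $\bar F_0=u(I)\ftr$. In particular, $F$
contains the monomial $\sigma_{13}\sigma_{25}\sigma_{46}$ times a product of
variances. Let the $n\times n$ matrix defining $F$ have $r_v$ rows and $c_v$
columns with label $v$. The index $v$ occurs $r_v+c_v$ times in every term of
$F$, so all six numbers $r_v+c_v$ are odd. At $\Sigma=I$, the rank of the matrix
is at most $\sum_v\min(r_v,c_v)\le n-3$. Thus $\bar F$ is a proper determinant in
the off-diagonal covariances, contrary to Lemma~\ref{lem:crit}.
\end{proof}

\begin{remark}\label{rem:trivial}
Part (ii) has no analogue for the wide notion of Definition~\ref{def:nested}.
Any integer polynomial without constant term can be written as
$F=\mu_1-\mu_2+\dots\pm\mu_n$, where each $\mu_j$ is zero or a monomial, and thus
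a diagonal determinant. Take $(\mu_1,\dots,\mu_n)$ as the first row of a matrix,
and let row $j+1$ have $\sigma_{11}$ in columns $j$ and $j+1$ and zeros
elsewhere. The determinant is $\sigma_{11}^{n-1}F$. So once $\sigma_{11}$ is
inverted, nested determinants generate $\cI(G)$ for a reason that has nothing to
do with the graph.
\end{remark}

\section{Products and sums of path polynomials}
\label{sec:paths}

A \emph{network} is a DAG whose edges carry independent indeterminate weights.
Our goal is a network in which selected path polynomials satisfy a prescribed
ideal of relations. The difficulty is that we can neither fix an edge weight nor
place the same weight on two edges.

A \emph{path product} of a network is a product of nonzero path polynomials with
integer exponents, possibly negative. The size of a list of path products is the
sum of its length, the number of vertices of the network, and the absolute
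values of all exponents. If $M$ is the disjoint union of sets $M_1,\dots,M_k$,
we write
\[
  \pi_i(z)=\prod_{e\in M_i}z_e,\qquad\pi=(\pi_1,\dots,\pi_k):\CC^M\to\CC^k .
\]

\subsection{Products}

A tetrad says that two products of path polynomials are equal. We need a network
in which $k$ products in disjoint sets of path polynomials are equal, and in
which these path polynomials satisfy no other relation.

\begin{lemma}\label{lem:mixer}
For all $k\ge2$ and $L\ge1$ there are a network $K$ with $O(k^7L)$ vertices,
pairwise disjoint sets $M_1,\dots,M_k$ of source--sink pairs of a common
cardinality $d\ge2$, and distinct sinks $t_1,\dots,t_L$ such that the following
hold.
\begin{enumerate}
\item[(a)] Each pair in $M=\bigcup_iM_i$ is joined by exactly one path.
\item[(b)] For each $i$, the paths of the pairs in $M_i$ use every edge exactly
  once, and every sink belongs to exactly two pairs in $M_i$.
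\item[(c)] For nonzero complex weights, the vector $(p_e)_{e\in M}$ takes
  exactly the values $z\in(\CC^*)^M$ with $\pi_1(z)=\dots=\pi_k(z)$.
\item[(d)] No source has paths to two of the sinks $t_1,\dots,t_L$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app:mixer}. Placing $K$ in front of another
network scrambles the path polynomials of the latter, so that only chosen
products of them can be recovered.

\begin{proposition}\label{prop:products}
Let $q=(q_1,\dots,q_k)$, $k\ge2$, be path products of a network $N$. Then there
is a network $N'$, of size polynomial in the size of $q$, with pairwise disjoint
sets $M_1,\dots,M_k$ of source--sink pairs of a common cardinality $d\ge2$, such
that the path polynomials $p_e$, $e\in M$, are nonzero and
\begin{equation}\label{eq:products}
  \{H\in\RR[z_e:e\in M]:H(p)=0\}\;=\;
  \langle F(\pi_1,\dots,\pi_k):F\in J(q)\rangle .
\end{equation}
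In particular, the image of $p=(p_e)_{e\in M}$ has closure $\pi^{-1}(Y(q))$.
\end{proposition}

\begin{proof}
Multiplying all $q_i$ by a common path product does not change $J(q)$, so we may
assume that no exponent is negative. List all factors of all $q_i$, with
multiplicity, as $p_{u_jw_j}$ for $j=1,\dots,L$. We may assume $L\ge1$ by
including a factor $p_{uu}$. Put $w_{ij}=w_j$ if the $j$th factor was listed for
$q_i$, and $w_{ij}=u_j$ otherwise. Then
\[
  q_i=\prod_{j=1}^Lp_{u_jw_{ij}} .
\]

Form the disjoint union of $N$ and the network $K$ of Lemma~\ref{lem:mixer}. Add
an edge $t_j\to u_j$ of weight $\eta_j$ for each $j$. For each $w$ that is a sink
of $K$ or a vertex of $N$, add a new sink $\hat w$ and an edge $w\to\hat w$ of
weight $\beta_w$. This is the network $N'$.

We modify the sets $M_i$ as follows. For each $j$, choose one of the two pairs
$(s,t_j)\in M_i$ and replace it by $(s,\hat w_{ij})$. Replace every other pair
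$(s,t)$ by $(s,\hat t)$. By (d), the source of a pair of the first kind
determines $j$, so distinct pairs remain distinct. Again by (d), the path
polynomials of the two kinds of pairs are
\begin{equation}\label{eq:two-kinds}
  p_{st_j}\,\eta_j\,p_{u_jw_{ij}}\,\beta_{w_{ij}}
  \qquad\text{and}\qquad p_{st}\,\beta_t .
\end{equation}
Let $\lambda$ denote the weights of $N$, and put
$\lambda'_{uw}=\lambda_{uw}\beta_w/\beta_u$. Then
$\beta_wp_{uw}(\lambda)=\beta_up_{uw}(\lambda')$. Using (b), we obtain
\begin{equation}\label{eq:tau}
  \pi_i(p)\;=\;\tau\,q_i(\lambda'),
\end{equation}
where $\tau$ is a monomial that does not depend on $i$ and contains every weight
of $K$ to the first power. Since $\tau$ and the entries of $\lambda'$ are
algebraically independent, $F(\pi(p))=0$ holds if and only if $F\in J(q)$.

Now suppose that $H(p)=0$, and expand $H$ as in~\eqref{eq:expansion}. Let
$\mathbb T=\{\theta\in(\CC^*)^M:\pi_i(\theta)=1\text{ for all }i\}$. The weights
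of $K$ enter~\eqref{eq:two-kinds} only through the first factors, which are
monomials by (a). So (c) shows that the image of $p$ is invariant under
coordinatewise multiplication by $\mathbb T$. Hence
\[
  \sum_\nu\theta^\nu\,p^\nu\,H_\nu(\pi(p))=0
  \qquad\text{for all }\theta\in\mathbb T .
\]
Two monomials define the same character of $\mathbb T$ only if their ratio is a
Laurent monomial in the $\pi_i$. The characters $\theta^\nu$ in this sum are thus
distinct, and so they are linearly independent. As $p^\nu\ne0$, every
$H_\nu(\pi(p))$ vanishes. Therefore $H_\nu\in J(q)$ for all $\nu$.
\end{proof}

\subsection{Differences}

A difference of path products need not be a path product. We will write it as an
alternating sum of path products that are otherwise unconstrained.

\begin{proposition}\label{prop:differences}
Let $q_1,q_1',\dots,q_k,q_k'$ be path products of a network. Then there are an
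integer $d\ge2$ and a list $\xi=(\xi_{il})$, $1\le i\le k$, $1\le l\le2d$, of path
products of another network, of polynomial size, such that
\[
  Y(\xi)=\ell^{-1}\big(Y(q_1-q_1',\dots,q_k-q_k')\big),
  \qquad\text{where}\quad\ell_i(y)=\sum_{l=1}^{2d}(-1)^l\,y_{il}.
\]
\end{proposition}

\begin{proof}
Let $\lambda$ denote the weights of the given network, and add $k$ isolated
edges with weights $\theta_1,\dots,\theta_k$. Apply
Proposition~\ref{prop:products} to the $3k$ path products $\theta_iq_i$,
$\theta_iq_i'$ and $q_i'$. Denote the corresponding sets of pairs by $M_i^+$,
$M_i^-$, $M_i^0$, and their monomials by $\pi_i^+$, $\pi_i^-$, $\pi_i^0$. Let $Z$
be the closure of the image of $(p_e)_{e\in M}$. It is irreducible, and it is
the full preimage under $\pi$ of the cone parametrized by these $3k$ path
products. Eliminating the $\theta_i$, we see that a dense subset $Z^\circ$ of $Z$
is formed by all $z\in(\CC^*)^M$ that satisfy
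\begin{equation}\label{eq:Zcirc}
  \frac{\pi_i^+(z)}{\pi_i^-(z)}=\frac{q_i(\lambda)}{q_i'(\lambda)},\qquad
  \pi_i^0(z)=\tau\,q_i'(\lambda),\qquad i=1,\dots,k,
\end{equation}
for some $\tau\ne0$ and some $\lambda$ at which all $q_i,q_i'$ are defined and
nonzero.

Enlarge the network by a vertex $o$. For each source $s$ occurring in $M$, add a
vertex $s^*$ with edges $s^*\to s$ and $s^*\to o$. For each sink $t$ occurring in
$M$, add a vertex $t^*$ with edges $t\to t^*$ and $o\to t^*$. For $e=(s,t)\in M$
we then have $p_{s^*t^*}=p_{s^*s}p_{st}p_{tt^*}+p_{s^*o}p_{ot^*}$. Consequently,
\[
  z_e=\frac{p_{s^*s}\,p_{st}\,p_{tt^*}}{p_{s^*o}\,p_{ot^*}},\qquad
  1+z_e=\frac{p_{s^*t^*}}{p_{s^*o}\,p_{ot^*}},\qquad
  1+z_e^{-1}=\frac{1+z_e}{z_e}
\]
are all path products. The function $z_e$ differs from $p_{st}$ by one factor
that depends only on $s$ and one that depends only on $t$. These factors can be
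absorbed into the weights of the old edges leaving $s$ and entering $t$. So the
image of $(z_e)_{e\in M}$ also has closure $Z$.

For each $i$, let $\zeta_{i1},\dots,\zeta_{i,2d}$ list the $z_e$ with
$e\in M_i^+$ and the $z_e^{-1}$ with $e\in M_i^-$. Define
\[
  \rho_{i0}=\pi_i^0(z),\qquad\rho_{il}=\rho_{i,l-1}\,\zeta_{il},\qquad
  \xi_{il}=\rho_{i,l-1}+\rho_{il}=\rho_{i,l-1}(1+\zeta_{il}).
\]
The $\xi_{il}$ are path products. By~\eqref{eq:Zcirc}, as $z$ ranges over
$Z^\circ$, the array $(\rho_{il})$ ranges over all arrays of nonzero numbers with
\[
  \rho_{i0}=\tau q_i'(\lambda),\qquad\rho_{i,2d}=\tau q_i(\lambda)
\]
for some $\tau$ and $\lambda$ as above. In particular, the intermediate entries
are unconstrained. For fixed $\rho_{i0}$ and $\rho_{i,2d}$, the map from the
$2d-1$ intermediate entries to $(\xi_{i1},\dots,\xi_{i,2d})$ is an affine
bijection from $\CC^{2d-1}$ onto the hyperplane
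$\ell_i(\xi)=\rho_{i,2d}-\rho_{i0}$. Hence the image of $\xi$ has closure
$\ell^{-1}(Y(q-q'))$. This set is a cone, so it equals $Y(\xi)$.
\end{proof}

\subsection{Arbitrary polynomials}

To encode a sum of many monomials, we hide each monomial behind an additive mask
and record only the total of the masks. This device is borrowed from the theory
of randomizing polynomials \cite{IK00,AIK06}.

\begin{proposition}\label{prop:network}
Let $f=(f_1,\dots,f_m)$ be integer polynomials and let $r\ge1$. There are a
network, a set $M$ of source--sink pairs with nonzero path polynomials, and
read-once forms $g_1,\dots,g_m\in\ZZ[z_e:e\in M]$ of some degree $d\ge2$, each
with at least $r$ terms, such that
\[
  \{H\in\RR[z_e:e\in M]:H(p)=0\}\;=\;\langle F(g_1,\dots,g_m):F\in J(f)\rangle .
\]
The size of the network is polynomial in $r$ and the size of $f$.
\end{proposition}

\begin{proof}
Write
\[
  f_a=\sum_{j\in E_a^+}\mu_j-\sum_{j\in E_a^-}\mu_j,
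\]
where the index sets $E_a^\pm$ are pairwise disjoint and the $\mu_j$ are monomials
in $x$, not necessarily distinct. By adding and subtracting $1$, we may assume
that each $E_a^\pm$ has at least $r$ elements.

Consider a network with the following components. There are $n$ isolated edges,
with weights $x_1,\dots,x_n$. For each $a$ and each sign, there are two vertices
joined by internally disjoint paths of length two, one for each $j\in E_a^\pm$.
Let $c_j$ be the product of the two weights on path $j$. Then $\mu_j$, $c_j$ and
$C_a^\pm=\sum_{j\in E_a^\pm}c_j$ are path products, and the $x_i$ and $c_j$ are
algebraically independent. The differences $\delta_j=\mu_j-c_j$ and
$\delta'_a=C_a^+-C_a^-$ satisfy
\begin{equation}\label{eq:decode}
  \delta'_a+\sum_{j\in E_a^+}\delta_j-\sum_{j\in E_a^-}\delta_j\;=\;f_a(x).
\end{equation}
For fixed $x$, varying the $c_j$ produces every solution $(\delta,\delta')$
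of~\eqref{eq:decode}. Thus $Y(\delta,\delta')$ is the preimage of $Y(f)$ under the
linear map given by the left-hand sides of~\eqref{eq:decode}.

Apply Proposition~\ref{prop:differences} to these differences. We obtain path
products $\xi=(\xi_1,\dots,\xi_k)$ with $Y(\xi)=\ell^{-1}(Y(f))$, where
$\ell_1,\dots,\ell_m$ are linear forms with coefficients $\pm1$ in disjoint sets
of at least $r$ variables. As $\ell$ is a surjective linear map, $J(\xi)$ is
generated by the polynomials $F(\ell_1,\dots,\ell_m)$ with $F\in J(f)$. Finally,
apply Proposition~\ref{prop:products} to $\xi$, and put
$g_a=\ell_a(\pi_1,\dots,\pi_k)$. Each of the three steps increases the size
polynomially.
\end{proof}

\section{Universality}
\label{sec:universality}

\subsection{Directed acyclic graphs with hidden variables}

We are ready for the main theorem.

\begin{theorem}\label{thm:main}
Let $f=(f_1,\dots,f_m)$ be polynomials with integer coefficients, and let
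$r\ge1$. Then there are a DAG $G$, a set $O$ of its vertices, and read-once forms
$g_1,\dots,g_m$ of some degree $d\ge2$ in the off-diagonal entries of
$\Sigma_{O,O}$, each with at least $r$ terms, such that
\[
  \cI(G,O)\;=\;\langle F(g_1,\dots,g_m):F\in J(f)\rangle .
\]
The number of vertices of $G$ is bounded by a polynomial in $r$ and the size
of $f$.
\end{theorem}

\begin{proof}
Take the network of Proposition~\ref{prop:network}. Let $S$ and $T$ be the sets
of sources and of sinks that occur in $M$. Give each $s\in S$ a new child
$\check s$, and let $O=\{\check s:s\in S\}\cup T$. Call the pairs
$\{\check s,t\}$ with $(s,t)\in M$ \emph{selected}. For every other pair
$\{v,w\}$ of distinct vertices of $O$, add a new vertex $h$ with edges $h\to v$
and $h\to w$. This defines $G$, and all vertices of $O$ are sinks of $G$.

The only common ancestor of a selected pair $\{\check s,t\}$ is $s$.
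By~\eqref{eq:trek},
\[
  \sigma_{\check st}=\omega_{ss}\,\lambda_{s\check s}\,p_{st}.
\]
The factor $\omega_{ss}\lambda_{s\check s}$ can be absorbed into the weights of the
network edges leaving $s$. So, for complex parameters, the vector of selected
covariances has the same image as $(p_e)_{e\in M}$.

If $\{v,w\}$ is not selected, then $\sigma_{vw}$ has the summand
$\omega_{hh}\lambda_{hv}\lambda_{hw}$, whose parameters occur in no other
off-diagonal entry of $\Sigma_{O,O}$. Likewise, $\sigma_{vv}$ has the summand
$\omega_{vv}$, which occurs in no other entry. We can therefore give arbitrary
values first to the covariances that are not selected and then to the variances,
without changing the selected covariances. It follows that $\cI(G,O)$ is
generated by the relations among the selected covariances. These are given by
Proposition~\ref{prop:network}, with $z_{(s,t)}=\sigma_{\check st}$.
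\end{proof}

The substitution in the theorem loses no information about the ideal, and the
class of ideals $J(f)$ cannot be enlarged.

\begin{corollary}\label{cor:betti}
\begin{enumerate}
\item[(i)] In Theorem~\ref{thm:main}, substituting $g_a$ for $y_a$ turns a
  minimal free resolution of $J(f)$ into one of $\cI(G,O)$. In particular,
  minimal generators go to minimal generators, and the graded Betti numbers
  satisfy $\beta_{i,dj}(\cI(G,O))=\beta_{i,j}(J(f))$.
\item[(ii)] Let $J\subseteq\RR[y_1,\dots,y_m]$ be an ideal. There are $G$, $O$ and
  read-once forms $g_1,\dots,g_m$ with $\cI(G,O)=\langle F(g):F\in J\rangle$ if
  and only if $J=J(f)$ for a list $f$ of integer polynomials.
\end{enumerate}
\end{corollary}

\begin{proof}
Recall that $\RR[\Sigma_{O,O}]$ is free over $\RR[g_1,\dots,g_m]$, with $1$ in a
basis. So the substitution preserves exactness. It also preserves the absence of
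constant terms and multiplies degrees by $d$. This gives (i).

For the necessity in (ii), freeness shows that $F(g)\in\cI(G,O)$ if and only if
$F\in J$. Thus $J$ is homogeneous, and it is the ideal of all relations among the
integer polynomials $f_a=g_a\circ\phi_G$. Hence $J=J(f)$. Sufficiency is
Theorem~\ref{thm:main}.
\end{proof}

\subsection{Mixed graphs}

Correlated errors can take the place of hidden vertices, at the price of
replacing covariances by minors. As in Valiant's construction \cite{Val79}, the
path polynomials will appear as a Schur complement. We write $Hs$ for the list
$H$ followed by $s$.

\begin{theorem}\label{thm:mixed}
Let $f$, $M$ and $g_1,\dots,g_m$ be as in Proposition~\ref{prop:network}. There is
an acyclic mixed graph $G$ of polynomial size, with two lists of vertices $H$ and
$H'$, such that $\Delta=|\Sigma_{H,H'}|$ is not in $\cI(G)$ and
\[
  \cI(G)\;=\;\langle F(\hat g_1,\dots,\hat g_m):F\in J(f)\rangle:\Delta^\infty .
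\]
Here $\hat g_a$ is obtained from $g_a$ by replacing each variable $z_{(s,t)}$ by
$|\Sigma_{Hs,H't}|$. On the open set $\Delta\ne0$, the complex variety of $\cI(G)$
is isomorphic to the product of $g^{-1}(Y(f))$ and an open subset of an affine
space.
\end{theorem}

\begin{proof}
Let $S$ and $T$ be the sources and the sinks that occur in $M$, and let $H$ list
the other vertices of the network in topological order. Let
$H'=(h':h\in H)$ be a copy of $H$, and put $t'=t$ for $t\in T$. The vertex set of
$G$ is the union of $A=H\cup S$ and $B=H'\cup T$, which we order so that $H$ and
$H'$ come first.

Draw a directed edge from each vertex of $H$ to all later vertices of $A$, and
from each vertex of $H'$ to all later vertices of $B$. Draw all bidirected edges
within $A$ and within $B$. Between $A$ and $B$, draw $h\bi h'$ for $h\in H$, draw
$u\bi w'$ for each edge $u\to w$ of the network, and draw $s\bi t$ for each
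$(s,t)\in(S\times T)\setminus M$.

With $W=\Omega_{A,B}$, the parametrization reads
\[
  \Sigma_{A,A}=P\,\Omega_{A,A}P^T,\qquad\Sigma_{B,B}=Q^T\Omega_{B,B}\,Q,\qquad
  \Sigma_{A,B}=PWQ .
\]
Here $P$ ranges over the group of lower unitriangular matrices whose $S\times S$
block is the identity, and $Q$ over the group of upper unitriangular matrices
whose $T\times T$ block is the identity. For complex parameters, $\Sigma_{A,A}$ and
$\Sigma_{B,B}$ are arbitrary. For an $A\times B$ matrix $X$, the Schur complement
\[
  C(X)=X_{S,T}-X_{S,H'}X_{H,H'}^{-1}X_{H,T}
\]
and the leading principal minors of $X_{H,H'}$ are invariant under $X\mapsto PXQ$.
If these minors are nonzero, Gaussian elimination gives
$X=P\diag(D,C(X))\,Q$, where the diagonal matrix $D$ is determined by the minors.
The orbit of such an $X$ is therefore determined by $D$ and $C(X)$.

The block $W_{H,H'}$ is triangular. Suppose that its diagonal entries $D_h$ are
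nonzero, and define weights $\alpha$ on the edges of the network by
$W_{hw'}=-D_h\alpha_{hw}$ for $h\in H$ and $W_{sw'}=\alpha_{sw}$ for $s\in S$. Then
\[
  C(W)=W_{S,T}+\alpha_{S,H}(I-\alpha_{H,H})^{-1}\alpha_{H,T}.
\]
So $C(W)_{st}=p_{st}(\alpha)$ for $(s,t)\in M$, while $D$ and the other entries of
$C(W)$ can be chosen freely. We conclude that a symmetric matrix $\Sigma$, for
which $\Sigma_{H,H'}$ has nonzero leading principal minors, lies in the complex
image of $\phi_G$ if and only if the vector
\[
  z=\big(C(\Sigma_{A,B})_{st}\big)_{(s,t)\in M}
   =\big(|\Sigma_{Hs,H't}|/\Delta\big)_{(s,t)\in M}
\]
lies in the image of $(p_e)_{e\in M}$. Generic parameters give such matrices
$\Sigma$, and in particular $\Delta\notin\cI(G)$.

Replacing $\sigma_{st}$ by $z_{(s,t)}$ for $(s,t)\in M$ is a change of coordinates
on the set $\Delta\ne0$. By Proposition~\ref{prop:network}, the extension of
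$\cI(G)$ to $\RR[\Sigma][\Delta^{-1}]$ is generated by the $F(g(z))$ with
$F\in J(f)$ homogeneous. This gives the product decomposition. Each $F(g(z))$
differs from $F(\hat g)$ by a power of $\Delta$, and $\cI(G)$ is prime, so the
formula for $\cI(G)$ follows.
\end{proof}

\begin{remark}
The vertex $z=0$ of the cone $g^{-1}(Y(f))$ is attained in the statistical model.
In Theorem~\ref{thm:main} it is attained at the identity matrix. In
Theorem~\ref{thm:mixed} it is attained at the matrix in $\cM(G)$ that has unit
diagonal, entries $\sigma_{hh'}=1/2$ for $h\in H$, and zeros elsewhere.
\end{remark}

\section{Consequences: sums of determinants, singularities, and rationality}
\label{sec:consequences}

\subsection{Sums of nested determinants}

The constraint in Example~\ref{ex:six} is a difference of two determinants. In
general no bounded number of determinants is enough, even if all variables are
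observed and all errors are independent.

\begin{theorem}\label{thm:sums}
For every $r\ge1$ there is a DAG $G$ such that every generating set of $\cI(G)$
contains a polynomial that cannot be written as $h_1D_1+\dots+h_rD_r$ with
polynomials $h_j$ and recursively nested determinants $D_j$. Moreover, there is a
set $O$ for which $\cI(G,O)$ is a principal ideal whose generator cannot be
written in this way.
\end{theorem}

Note that the $D_j$ are not required to vanish on the model.

\begin{proof}
Apply Theorem~\ref{thm:main} to the single polynomial $f_1=0$, for which
$J(f)=\langle y_1\rangle$. We get $\cI(G,O)=\langle g\rangle$, where
$g=\sum_{i=1}^k\pm\pi_i$ is a read-once form of degree $d\ge2$, and we may require
$k>2r$. A point lies in $\Crit(g)$ exactly when at least two variables of each
$\pi_i$ vanish. So $\Crit(g)$ has codimension $2k>4r$.

By Lemma~\ref{lem:restrict}, every generating set of $\cI(G)$ or of $\cI(G,O)$
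contains an element $F$ with $F|_O=ug$ and $u(0)\ne0$. Suppose that
$F=\sum_{j=1}^rh_jD_j$. If $D_j$ is a proper determinant, then so is $h_jD_j$, as
one sees by multiplying a row by $h_j$. Otherwise $D_j$ is a covariance, and
\[
  h_jD_j=h_j(0)D_j+\det\diag\big(h_j-h_j(0),\,D_j\big).
\]
Hence $F$, and with it $F|_O$, is the sum of a linear form and $r$ proper
determinants. Neither $ug$ nor a proper determinant has linear terms. So $ug$ is
a sum of $r$ proper determinants. Its part of lowest degree is $u(0)g$, which
contradicts Lemma~\ref{lem:crit}.
\end{proof}

\subsection{Singularities of Bayesian networks}

Sullivant \cite[Conjecture 3.4]{Sul08} conjectured that the coordinate ring
$R_G=\CC[\Sigma]/\cI(G)\CC[\Sigma]$ is normal and Cohen--Macaulay for every DAG,
and he proved this for trees. Both parts fail in general.

For the second part we use a result of Bayer and Stillman \cite{BS88}, which is
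based on the ideals of Mayr and Meyer \cite{MM82}. For each $n$ there are $O(n)$
monomials and differences of two monomials $b_j$, of bounded degree in $O(n)$
variables, such that every generating set of their module of syzygies has an
entry of degree at least $2^{2^n}$. Turning such syzygies into generators of a
prime ideal by means of a Rees algebra is an idea from \cite{MP18,CCMPV19}.

\begin{corollary}\label{cor:sullivant}
There are DAGs $G$ for which $R_G$ is not normal, and there are DAGs $G$ for which
$R_G$ is not Cohen--Macaulay.
\end{corollary}

\begin{proof}
Let $G$ and $O$ be given by Theorem~\ref{thm:main} with $r=1$. By freeness, the
coordinate ring $R_f$ of $Y(f)$ is a subring and an $R_f$-module direct summand
of the coordinate ring of the observed model. The latter is a retract of $R_G$
by Lemma~\ref{lem:restrict}. A subring that is a direct summand of a normal
domain is normal. For $f=(1,x^2,x^3)$, the variety $Y(f)$ is the cone over a
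cuspidal cubic. So in this case $R_G$ is not normal.

Next take $f=(1,(x_i)_i,(tb_j)_j)$, where the $b_j$ are as above, the $x_i$ are
their variables, and $t$ is a new variable. The DAG $G$ has $N=n^{O(1)}$ vertices.
Its variety has dimension at most $N^2$ and is parametrized by polynomials of
degree at most $2N$. By B\'ezout's inequality, its degree $e$ is at most
$(2N)^{N^2}$.

Suppose that $R_G$ is Cohen--Macaulay. Its quotient by a linear system of
parameters has length $e$, so it vanishes in degree $e$. This reduction preserves
the degrees of minimal generators. Hence $\cI(G)$ is generated in degree at most
$e$. By Lemma~\ref{lem:restrict} and Corollary~\ref{cor:betti}, so is $J(f)$.
Setting the first variable to $1$, we see that the ideal of all relations among
the $x_i$ and the $tb_j$ is generated by polynomials of degree at most $e$. This
ideal is graded by the degree in the variables that stand for the $tb_j$. Its
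part of degree zero is trivial, and its part of degree one is the module of
syzygies of the $b_j$. That module is therefore generated by syzygies with entries
of degree less than $e$. Thus $2^{2^n}<(2N)^{N^2}$, which is false for large $n$.
\end{proof}

\subsection{Models with no identifiable parametrization}

When the parameters of a mixed graph cannot be recovered from $\Sigma$, it is
natural to look for an equivalent graph, or for other parameters, that can be
recovered by rational formulas. This is not always possible.

\begin{corollary}\label{cor:rational}
There is an acyclic mixed graph whose complex variety is not stably rational. In
particular, no rational parametrization of this variety has a rational inverse.
\end{corollary}

\begin{proof}
By a theorem of Saltman \cite{Sal84}, there is a finite group $\Gamma$ whose field
of invariants $\CC(x_\gamma:\gamma\in\Gamma)^\Gamma$ is not stably rational over
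$\CC$. This field is generated by finitely many orbit sums of monomials
$f_1,\dots,f_m$. Apply Theorem~\ref{thm:mixed} to $f=(1,f_1,\dots,f_m)$. The
function field of $Y(f)$ is $\CC(\tau,f_1,\dots,f_m)$. No coordinate vanishes
identically on the irreducible variety $g^{-1}(Y(f))$, and each equation $g_a=y_a$
can be solved for one variable of $g_a$. So $g^{-1}(Y(f))$, and with it the variety
of $G$, is birational to the product of $Y(f)$ and an affine space.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsubsection*{Contributions}

Up to substitution of read-once forms, the vanishing ideals of Gaussian DAG
models with hidden variables are precisely the ideals of cones parametrized by
integer polynomials. A rule that produces generators for all graphs would
therefore solve the implicitization problem for all such cones. The
determinantal shape of the known constraints does not persist, and it already
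fails for a mixed graph on six vertices.

Our results concern ideals. They do not conflict with descriptions of particular
models as sets, or up to saturation, such as those in \cite{DRW20,vOD22,YE19}.
Lemma~\ref{lem:restrict} and Theorem~\ref{thm:main} help to explain why such
descriptions are so much easier to obtain than generators: the ideal of a DAG
contains the complexity of all of its margins.

\subsubsection*{Small graphs}

Nested determinants generate the ideals of all acyclic mixed graphs on four
vertices \cite{DRW20}, and Theorem~\ref{thm:six} uses six.

\begin{problem}
Decide whether recursively nested determinants generate $\cI(G)$ for every
acyclic mixed graph on five vertices.
\end{problem}

\subsubsection*{Removing the saturation}

The minor $\Delta$ in Theorem~\ref{thm:mixed} is not principal, so it vanishes at
some positive definite matrices.

\begin{problem}
Is there a universality theorem for mixed graphs in which only principal minors
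are inverted?
\end{problem}

\appendix

\section{Proof of Lemma~\ref{lem:mixer}}
\label{app:mixer}

The network will be a layered graph over a cyclic group. We make paths unique by
letting their displacements be extreme points of a convex set, an idea used in
\cite{Hes03,CE06}. We then exclude unwanted relations by Fourier analysis.

\subsection{The network}

Put $h=2k^2$ and $b=2k^3$. For $l\in[h]=\{1,\dots,h\}$, let the \emph{type}
$\kappa(l)\in[k]$ be congruent to $l$ modulo $k$. The set $[h]$ thus consists of
$2k$ consecutive rounds, each of which contains every type once. For
$A\subseteq[h]$ define
\[
  v(A)=\sum_{l\in A}\big(b+\kappa(l)\big),\qquad W=v([h]).
\]
Choose a prime $n$ with $L(W+1)\le n\le2L(W+1)$. The vertices of $K$ are the pairs
$(l,\gamma)$ with $0\le l\le h$ and $\gamma\in\ZZ/n$. There are $O(k^7L)$ of them.
For $l\in[h]$ and $\gamma\in\ZZ/n$ there are two edges,
\[
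  (l-1,\gamma)\to(l,\gamma)\qquad\text{and}\qquad
  (l-1,\gamma)\to(l,\gamma+b+\kappa(l)),
\]
called a \emph{stay} and a \emph{jump} of type $\kappa(l)$. A path from a source to
a sink is given by its initial vertex $(0,\gamma)$ and the set $A\subseteq[h]$ of
steps at which it jumps. It ends at $(h,\gamma+v(A))$.

For $i\in[k]$, let $A_i=\{l:\kappa(l)\le i\}$ and $A_i'=[h]\setminus A_i$. These
$2k$ sets are distinct. Let $\mathcal A$ be the family that they form, and put
\[
  M_i=\big\{\big((0,\gamma),(h,\gamma+v(A))\big):
  \gamma\in\ZZ/n,\ A\in\{A_i,A_i'\}\big\},\qquad t_j=(h,\,j(W+1)).
\]

\subsection{Proof of (a), (b) and (d)}

Since $\sum_{l\in[h]}\kappa(l)=k^2(k+1)<b$ and $W<n$, the residue of $v(A)$ modulo
$n$ determines both $|A|$ and $\sum_{l\in A}\kappa(l)$. Among the subsets of $[h]$
of the same cardinality, $A_i$ is the unique minimizer of this sum, and $A_i'$ is
the unique maximizer. Hence a set $A\in\mathcal A$ shares its residue $v(A)$ with
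no other subset of $[h]$. This proves (a), and it shows that the $M_i$ are
pairwise disjoint and have $d=2n$ elements each.

At each step $l$, one of the sets $A_i,A_i'$ prescribes a jump and the other a stay.
As $\gamma$ varies, the corresponding paths use each edge of that step once. Each
sink is reached once with $A_i$ and once with $A_i'$. This proves (b).

The sinks that can be reached from $(0,\gamma)$ have their second coordinates in
$\gamma+\{0,\dots,W\}$. For $1\le j<j'\le L$ we have
$W<(j'-j)(W+1)<n-W$. So no such interval contains the second coordinates of both
$t_j$ and $t_{j'}$. This proves (d).

\subsection{Proof of (c)}

By (a), the map from nonzero weights to $(p_e)_{e\in M}$ is a homomorphism of
algebraic tori. Its image is the subgroup defined by the equations $z^c=1$, where
$c\in\ZZ^M$ ranges over the vectors with $\prod_ep_e^{c_e}=1$. The latter condition
says:
\begin{equation}\label{eq:flow}
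  \text{for every edge, the numbers $c_e$ of the paths through it sum to zero.}
\end{equation}
We must show that~\eqref{eq:flow} holds if and only if $c$ takes a constant value
$c_i$ on each $M_i$ and $\sum_ic_i=0$. Sufficiency follows from (b).

Assume~\eqref{eq:flow}, and write $c_A(\gamma)$ for the coordinate of $c$ that
belongs to the path with initial vertex $(0,\gamma)$ and jump set
$A\in\mathcal A$. This path advances by the same integer $u_A=v(A)/(2k)$ in every
round. Adding the conditions for the two edges that leave the vertex
$(jk,\gamma)$ gives
\[
  \sum_{A\in\mathcal A}c_A(\gamma-ju_A)=0,\qquad
  \gamma\in\ZZ/n,\quad j=0,\dots,2k-1 .
\]
Let $\zeta\ne1$ be an $n$th root of unity, and put
$\hat c_A(\zeta)=\sum_\gamma c_A(\gamma)\zeta^\gamma$. Multiplying by $\zeta^\gamma$
and summing over $\gamma$, we find
\[
  \sum_{A\in\mathcal A}\big(\zeta^{u_A}\big)^j\,\hat c_A(\zeta)=0,\qquad
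  j=0,\dots,2k-1 .
\]
The $2k$ integers $u_A$ are distinct and lie in $\{0,\dots,n-1\}$. As $n$ is prime,
the numbers $\zeta^{u_A}$ are distinct as well. The Vandermonde system above thus
forces $\hat c_A(\zeta)=0$ for all $A$. Since this holds for every $\zeta\ne1$, each
function $c_A$ is constant.

Let $c_i$ and $c_i'$ be the constant values for $A_i$ and $A_i'$. For a jump of type
$j$, condition~\eqref{eq:flow} reads
\[
  \sum_{i\ge j}c_i+\sum_{i<j}c_i'=0,\qquad j=1,\dots,k .
\]
The case $j=1$ gives $\sum_ic_i=0$, and subtracting consecutive equations gives
$c_j=c_j'$ for $j<k$. For a stay of type $1$, the condition is $\sum_ic_i'=0$.
Hence $c_k=c_k'$ as well, and the proof is complete. \qed

\end{document}
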